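\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,framed,xcolor}
\usepackage[round]{natbib}
\usepackage{hyperref}
\colorlet{shadecolor}{orange!15}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gD}{\mathcal D}
\newcommand{\gV}{\mathcal V}
\newcommand{\gX}{\mathcal X}
\newcommand{\gO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathbb P}
\newcommand{\piE}{\pi^{\mathrm E}}
\newcommand{\muE}{\mu^{\mathrm E}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\Pibc}{\Pi_{\mathrm{BC}}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\nnz}{\operatorname{nnz}}
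\newcommand{\vin}{\operatorname{in}}
\newcommand{\vout}{\operatorname{out}}

\title{On the Computational Price of Adversarial Imitation Learning:\\ The Minimax Rate in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When transitions are known, adversarial imitation learning (AIL) can need fewer demonstrations than behavioral cloning (BC). Existing methods obtain this advantage from a large linear program or a long sequence of planning problems. We ask how much computation the advantage really requires. Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$ and $\nnz$ nonzero transition probabilities, and $m$ trajectories of a deterministic expert. We give an algorithm with expected imitation gap $\gO(SH^{3/2}/m)$, which is minimax optimal for $m\ge SH$, and running time $\tO(mH+\nnz+SAH^2)$. Once the data are read, the cost does not depend on the target accuracy. For $m\ge SAH$ the algorithm is nearly linear in its input: up to logarithms, it costs as much as BC plus one run of value iteration. The main idea is to match distributions on a binary tree over time that records only the encounters with non-visited states. We also prove two lower bounds. Improving on BC's rate requires reading a constant fraction of a dense transition table. If the transitions at non-visited states are sampled instead, $T$ draws per state, action and step give the minimax gap $\widetilde\Theta\big(SH^2/(m\sqrt{\min\{T,H\}})\big)$, so the term $SAH^2$ is necessary in that model.
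\end{abstract}

\section{Introduction}

Behavioral cloning (BC) copies the expert's action wherever it has seen one \citep{pomerleau91}. In a tabular problem this takes one pass over the data. Its mistakes on non-visited states compound, and with $m$ expert trajectories its worst-case policy value gap is of order $SH^2/m$ \citep{rajaraman20}. Adversarial imitation learning (AIL) uses the transitions to match the expert's state-action distribution \citep{abbeel04,syed07,ho16}. With a suitable estimate of that distribution, as in MIMIC-MD, the gap falls to $SH^{3/2}/m$ \citep{rajaraman20}, and the exponent $3/2$ is optimal \citep{rajaraman21}.

\citet{xu21} compared the two approaches in detail, and met an obstacle when they tried to run the optimal method. The linear program (LP) for MIMIC-MD exhausted 128GB of memory at $H=100$. They replaced it by an adversarial algorithm, TAIL, which needs little memory. Its guarantee for accuracy $\varepsilon$, however, calls for $\gO(SAH^2/\varepsilon^2)$ runs of value iteration. A saving of $\sqrt H$ in demonstrations thus seems to cost a large polynomial factor in time. This suggests the following question.

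\begin{snugshade}
\begin{center}
How much computation does it take to generalize better than BC?
\end{center}
\end{snugshade}

\subsection{Problem Formulation}

Let $P^\pi_h$ be the state-action distribution of a policy $\pi$ in step $h$, and let $\piE$ be the expert. We measure the quality of imitation by
\[
\Gap(\pi):=\sum_{h=1}^H\big\|P^\pi_h-P^{\piE}_h\big\|_1 .
\]
This is twice the largest policy value gap $V^{\piE}-V^\pi$ over rewards in $[0,1]$, and it is the quantity controlled in the analyses of MIMIC-MD and TAIL. The learner receives $m$ trajectories and the $\nnz\le S^2AH$ nonzero transition probabilities, so its input has size $\Theta(mH+\nnz)$. We look for the fastest learner with $\E[\Gap]=\gO(SH^{3/2}/m)$.

\textbf{Challenges.} First, the statistical error is proportional to $1/m$. A solver whose cost grows as $1/\varepsilon^2$ therefore needs time quadratic in $m$ to reach it. Second, the objective has $H$ terms, and one decision affects all the later ones. The algorithm may need to evaluate each decision many times, so it cannot afford to follow each evaluation to the end of the episode. Third, the advantage over BC comes entirely from rare events, which an ordinary rollout seldom sees.

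\subsection{Our Contributions}

Table~\ref{tab:summary} compares our results with earlier ones.

First, we give an algorithm called DyAIL (Dyadic AIL). Its expected gap is $\gO(SH^{3/2}/m)$, with no logarithmic factor, and its expected running time is $\tO(mH+\nnz+SAH^2)$ (Theorem~\ref{thm:main}). This is nearly linear in the input if $m\ge SAH$, or if $S\ge H$ and the table is dense. For a bounded number of actions it is nearly linear throughout the range $m\ge SH$, where $SH^{3/2}/m$ is the minimax rate. We know of no earlier algorithm that improves on BC's worst-case rate in nearly linear time over this range. DyAIL also keeps the horizon-free behavior of AIL on the Reset Cliff instances of \citet{xu21}, and the behavior of BC on their Standard Imitation instances (Proposition~\ref{prop:bench}).

Second, the algorithm rests on a new formulation of distribution matching. We replace the $H$ layers of the MDP by the entrances and exits of dyadic time blocks. A trajectory is counted in a block only if it meets a non-visited state there. The resulting flow has expected total mass $\tO(SH/m)$, yet it controls all $H$ state-action distributions. It is enough to match this flow to relative accuracy about $H^{-1/2}$, whatever $m$ is.

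Finally, we show that both terms of the optimization cost have a reason (Theorem~\ref{thm:lower}). A learner that reads a small fraction of a dense table cannot improve on BC's rate. A learner that samples the transitions at non-visited states, as DyAIL does, needs $\Omega(SAH^2)$ draws to reach the minimax rate. In this second model DyAIL is optimal up to logarithms for every budget of at least $SAH$ draws (Corollary~\ref{cor:tradeoff}).

\begin{table}[htbp]
\centering
\caption{Cost of an expected gap $\varepsilon$ with a dense transition table, up to logarithmic factors. Every method also spends $\gO(mH)$ operations on reading the demonstrations.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
 & Trajectories $m$ & Further operations\\
\midrule
BC & $SH^2/\varepsilon$ & $SAH$\\
TAIL \citep{xu21} & $SH^{3/2}/\varepsilon$ & $S^3A^2H^3/\varepsilon^2$\\
MIMIC-MD, LP cost quoted by \citet{xu21} & $SH^{3/2}/\varepsilon$ & $(SAH)^{2.5}$\\
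MIMIC-MD, LP solver of \citet{gu22} & $SH^{3/2}/\varepsilon$ & $S^{2.69}AH$\\
\midrule
DyAIL (Theorem~\ref{thm:main}) & $SH^{3/2}/\varepsilon$ & $S^2AH+SAH^2$\\
\bottomrule
\end{tabular}
\end{table}

All proofs are in the Appendix.

\subsection{Related Work}

The closest works are \citet{rajaraman21}, who proved that MIMIC-MD can be solved in polynomial time, and \citet{xu21}, who proposed TAIL and counted its operations. From MIMIC-MD we take the split of the dataset and the idea of estimating only the part of the distribution that has met a non-visited state. Later uses of this idea include \citet{swamy22} and \citet{xu23}. These papers, like the more recent analyses of \citet{foster24} and \citet{li25}, focus on the number of demonstrations or interactions. \citet{swamy23} reduce the exploration cost of AIL's inner loop by resetting the learner to expert states.

General solvers can also be applied. The LP for MIMIC-MD has $\gO(SAH)$ variables, and its constraints link only adjacent steps, so it has treewidth $\gO(S)$. The interior point method of \citet{gu22}, which improves on \citet{dong21}, then gives $\tO(S^{(\omega+3)/2}AH)$ operations, where $\omega<2.38$ is the matrix multiplication exponent. We have not seen this application stated, but it is the strongest baseline we know. It can be faster than DyAIL only when $m<SAH$ and $S$ is much smaller than $H$. Stochastic primal-dual methods for MDPs \citep{wang17,jin20} and for learning from demonstrations \citep{kamoutsi21} have cheap iterations, but their iteration counts grow as $1/\varepsilon^2$.

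Our solver belongs to this last family, which goes back to \citet{grigoriadis95} and \citet{nemirovski09}. What is new is the program to which it is applied. We also use several classical devices: flow formulations of apprenticeship learning \citep{syed08}, dyadic decompositions of prefixes \citep{fenwick94}, Doob's $h$-transform, and alias tables \citep{vose91}. The way we balance work across time scales is in the spirit of multilevel Monte Carlo \citep{giles08}.

\section{Preliminary}
\label{sec:prelim}

\textbf{Episodic Markov Decision Process.} There are $S$ states $\gS$, $A\ge2$ actions $\gA$, and a horizon $H\ge2$. An episode starts from $s_1\sim\rho$. In step $h$ a policy draws $a_h\sim\pi_h(\cdot|s_h)$, and then $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. We call $P_h(\cdot|s,a)$ a \emph{row} of the transition table. The laws of $s_h$ and $(s_h,a_h)$ are $d^\pi_h$ and $P^\pi_h$. For rewards $r_h\in[0,1]$, the policy value is $V^\pi=\sum_h\langle P^\pi_h,r_h\rangle$. Distributions are row vectors.

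The last kernel $P_H$ does not affect the gap. We replace it by the identity, so that $s_{H+1}=s_H$ is observed. In the description and analysis of the algorithm we also assume $H=2^J$. This is arranged by appending identity steps in which the expert plays a fixed action. Doing so at most doubles $H$ and $\nnz$, because $\nnz\ge SAH$, and it cannot decrease the gap.

\textbf{Imitation Learning.} The expert $\piE$ is deterministic. The dataset $\gD$ consists of $m\ge2$ independent expert trajectories. The learner knows $\rho$ and the transitions, but not the rewards. We take disjoint parts $\gD_1,\gD_2\subseteq\gD$, each with $n=\lfloor m/2\rfloor$ trajectories. Let $U_h$ be the set of states that $\gD_1$ does not visit in step $h$. A trajectory \emph{misses} in step $h$ if $s_h\in U_h$. The missing mass $u_h:=d^{\piE}_h(U_h)$ satisfies
\begin{equation}\label{eq:missing}
\E[u_h]=\sum_s d^{\piE}_h(s)\big(1-d^{\piE}_h(s)\big)^n\le S/n .
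\end{equation}
Let $\Pibc$ be the set of policies that play the expert's action outside $U_h$ in every step $h$.

\textbf{Computation.} We count operations on real numbers. Arithmetic, elementary functions, memory access and drawing a uniform random number each have unit cost. A distribution on $k$ points can be turned into an alias table in $\gO(k)$ operations, after which each draw costs $\gO(1)$ \citep{vose91}.

\textbf{Notation.} Define the substochastic matrix
\[
K_h(s,s'):=\mathbb I\{s\notin U_h\}\,P_h(s'|s,\piE_h(s)),
\]
which the learner knows. For an interval of steps $B=[b,b')$, put
\[
K_B:=K_bK_{b+1}\cdots K_{b'-1},\qquad \phi_B:=\mathbf 1-K_B\mathbf 1,
\]
where an empty product is the identity. Let $M_B$ be the event that the trajectory misses in some step of $B$. For every $\pi\in\Pibc$,
\begin{equation}\label{eq:killed}
\sP^\pi(s_{b'}=s',\,M_B^c\mid s_b=s)=K_B(s,s'),\qquad \sP^\pi(M_B\mid s_b=s)=\phi_B(s).
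\end{equation}
In our own bounds, $\tO$ and $\widetilde\Theta$ hide only powers of $\log H$ and $\log (A+1)$.

\section{Computation of AIL}
\label{sec:upper}

This section builds DyAIL in two stages. We first choose the quantity to be matched, and then show how to match it quickly.

\subsection{What Needs to Be Matched?}

A \emph{block} is either the root interval $B_0=[1,H+1)$, or the first half $B^-$ or second half $B^+$ of a block $B$ with $|B|\ge2$. There are $2H-1$ blocks, and their lengths add up to
\[
\kappa:=\sum_B|B|=H(J+1).
\]

\begin{defn}[Miss Graph]\label{def:graph}
Each block $B$ has a node $\vin(B,s)$ for every state $s$ with $\phi_B(s)>0$, and a node $\vout(B,s)$ for every state $s$. Let $\gV$ be the set of all nodes. The transition probabilities $Q$ are as follows, where $|B|\ge2$ in (i)--(iii).
\begin{itemize}
\item[(i)] From $\vin(B,s)$, move to $\vin(B^-,s)$ with probability $\phi_{B^-}(s)/\phi_B(s)$, and to $\vin(B^+,s')$ with probability $K_{B^-}(s,s')\phi_{B^+}(s')/\phi_B(s)$.
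\item[(ii)] From $\vout(B^-,s)$, move to $\vin(B^+,s)$ with probability $\phi_{B^+}(s)$, and to $\vout(B,s')$ with probability $K_{B^+}(s,s')$.
\item[(iii)] From $\vout(B^+,s)$, move to $\vout(B,s)$.
\item[(iv)] From $\vin(\{h\},s)$, under action $a$, move to $\vout(\{h\},s')$ with probability $P_h(s'|s,a)$.
\end{itemize}
The nodes $\vout(B_0,s)$ have no successor. The source vector is $\sigma(\vin(B_0,s)):=\rho(s)\phi_{B_0}(s)$, and $\sigma:=0$ elsewhere.
\end{defn}

The probabilities in (i) sum to one because $\phi_B=\phi_{B^-}+K_{B^-}\phi_{B^+}$. The node $\vin(\{h\},s)$ exists exactly when $s\in U_h$, and we call it a \emph{decision node}. Every other node has one dummy action. We write $Q(v'|v,a)$ for the transition probabilities, and $Q^\pi$ for the matrix obtained by choosing the actions at decision nodes according to $\pi$.

A \emph{layer} is a nonempty set of the form $\vin(B,\cdot)$ or $\vout(B,\cdot)$. There are $G\in[H,4H]$ layers, each with at most $S$ nodes and at most two successor layers. Order them recursively: first $\vin(B,\cdot)$, then the layers within $B^-$, then those within $B^+$, and last $\vout(B,\cdot)$. Every move goes strictly forward in this order.

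For $\pi\in\Pibc$ and a block $B=[b,b')$, define
\begin{equation}\label{eq:mu}
\mu^\pi(\vin(B,s)):=\sP^\pi(s_b=s,\,M_B),\qquad \mu^\pi(\vout(B,s)):=\sP^\pi(s_{b'}=s,\,M_B).
\end{equation}
Write $\muE$ for $\mu^{\piE}$. Let $\hmu(v)$ be the fraction of trajectories in $\gD_2$ for which the event defining $\muE(v)$ occurs.

\begin{example}
Let $H=4$, and take a trajectory that misses only in step $2$. It is counted at the nodes
\[
\vin([1,5),s_1)\to\vin([1,3),s_1)\to\vin(\{2\},s_2)\to\vout(\{2\},s_3)\to\vout([1,3),s_3)\to\vout([1,5),s_5).
\]
The last move jumps over steps $3$ and $4$. In general, a trajectory with $k$ misses is counted at no more than $2k(J+1)$ nodes.
\end{example}

Give $\vout(B,s)$ the weight $w=|B|$ and $\vin(B,s)$ the weight $w=0$, and let $\|\xi\|_w:=\sum_vw(v)|\xi(v)|$. The next proposition says that $\mu^\pi$ is a flow, that this flow controls the gap, and that it can be estimated at the desired rate.

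\begin{prop}\label{prop:graph}
For every $\pi\in\Pibc$,
\begin{itemize}
\item[(a)] $\mu^\pi=\sigma+\mu^\pi Q^\pi$;
\item[(b)] $\Gap(\pi)\le\|\mu^\pi-\muE\|_w+2\sum_hu_h$.
\end{itemize}
Moreover,
\begin{itemize}
\item[(c)] $\E\|\hmu-\muE\|_w\le4SH^{3/2}/n$ and $\E\sum_v\hmu(v)\le2\kappa S/n$.
\end{itemize}
\end{prop}

We now set up a convex program over approximate flows. It restricts the actions and the mass at each node.

The restriction on actions is a reachability test, needed only for Proposition~\ref{prop:bench}(b). Put $\Lambda_{H+1}:=\gS\setminus U_H$. Going backward, call $a$ \emph{live} at $(h,s)$ if $P_h(\Lambda_{h+1}|s,a)>0$, and let $\Lambda_h$ be the set of states that have a live action. At a decision node $v$, let $\gA_v$ be the set of live actions if there are any, and all of $\gA$ otherwise. At other nodes, $\gA_v$ contains only the dummy action.

The restriction on mass is the capacity
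\begin{equation}\label{eq:cap}
c(v):=\sigma(v)+2\hmu(v)+2J/n .
\end{equation}
For a set of nodes $L$, write $c(L)=\sum_{v\in L}c(v)$. Let $\gX$ be the set of nonnegative arrays $(x(v,a))_{v\in\gV,a\in\gA_v}$ whose node totals $x(v):=\sum_ax(v,a)$ satisfy $x(v)\le c(v)$. When $x$ is used as a vector on $\gV$, it means these totals. The program is
\begin{equation}\label{eq:program}
\min_{x\in\gX}\ F(x):=\|x-\hmu\|_w+\kappa\|\Delta_x\|_1,
\qquad
\Delta_x:=x-\sigma-\sum_{v,a}x(v,a)\,Q(\cdot|v,a).
\end{equation}
Here $\Delta_x$ is the violation of flow conservation. Each $x\in\gX$ defines a policy $\pi^x\in\Pibc$: at $v=\vin(\{h\},s)$ we set $\pi^x_h(a|s)=x(v,a)/x(v)$, or the uniform distribution on $\gA_v$ if $x(v)=0$.

\begin{prop}\label{prop:program}
\begin{itemize}
\item[(a)] Every $x\in\gX$ satisfies $\|\mu^{\pi^x}-\hmu\|_w\le F(x)$.
\item[(b)] $\E[\min_{\gX}F]\le58\,SH^{3/2}/n$ and $\E[c(\gV)]\le12\kappa S/n$.
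\end{itemize}
\end{prop}

\begin{rem}
The objective is at most of order $\kappa\,c(\gV)$, whose mean is $\tO(SH^2/m)$. The target error is $SH^{3/2}/m$. Their ratio is $\tO(\sqrt H)$ and does not involve $m$, which is why the accuracy disappears from the running time.
\end{rem}

\subsection{How Fast Can It Be Matched?}

Program \eqref{eq:program} is a game against a discriminator $\theta=(y,z)$:
\begin{equation}\label{eq:game}
F(x)=\kappa\max_{\theta\in\mathcal Y}\langle\theta,g(x)\rangle,\qquad g(x):=(\Delta_x,\ x-\hmu),
\end{equation}
where $\mathcal Y:=\{(y,z):|y(v)|\le1,\ |z(v)|\le w(v)/\kappa\text{ for all }v\}$. The component $z$ plays the role of the adversarial reward in AIL, and $y$ that of a value function. Writing down $Q$ would require matrix products. We only need to sample from it.

\begin{lem}\label{lem:sample}
After $\gO(\nnz\log H)$ operations of preprocessing, which also produce every $\phi_B$, a successor can be drawn from $Q(\cdot|v,a)$ in $\gO(|B|)$ operations for any node $v$ of a block $B$.
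\end{lem}

Algorithm~\ref{alg:main} writes $x(v,a)=c(v)p_v(a)$. Here $p_v$ is a distribution on $\gA_v\cup\{\bot\}$, and $\bot$ stands for unused capacity. Each iteration picks a layer uniformly, and then a node in that layer in proportion to its capacity. Given a number of epochs $T$, we set, for each layer $L$ and each $v\in L$,
\begin{equation}\label{eq:param}
\begin{gathered}
I:=SGT,\qquad q(v):=\frac{c(v)}{G\,c(L)},\qquad \Gamma_L:=c(L)+\sum_{L'\to L}c(L'),\\
\eta_v:=\sqrt{\frac{\ln(A+1)}{I\,q(v)}},\qquad \beta_L:=\frac1{\Gamma_L}\sqrt{\frac S{GI}} .
\end{gathered}
\end{equation}
The sum runs over the layers $L'$ that have $L$ as a successor. Let $\mathbf e_v$ be the unit vector at $v$. If $v$ has no successor, the terms $y(v_a)$ and $\mathbf e_{v_a}$ below are zero.

\begin{algorithm}[htbp]
\caption{DyAIL}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE demonstrations $\gD$, transitions, number of epochs $T$.
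\STATE From $\gD_1$, compute $U_h$, $\gA_v$, $\sigma$ and the tables of Lemma~\ref{lem:sample}. From $\gD_2$, compute $\hmu$, $c$ and \eqref{eq:param}.
\STATE Set $\theta=(y,z)\leftarrow0$, and let each $p_v$ be uniform on $\gA_v\cup\{\bot\}$.
\FOR{$i=1,\dots,I$}
\STATE Denote the current flow $(c(v)p_v(a))_{v,a}$ by $x_i$.
\STATE Draw $v\sim q$. For each $a\in\gA_v$, draw $v_a\sim Q(\cdot|v,a)$.
\STATE Set $\ell(a)\leftarrow z(v)+y(v)-y(v_a)$ for $a\in\gA_v$, and $\ell(\bot)\leftarrow0$.
\STATE Set $\displaystyle\widehat g\leftarrow\frac1{q(v)}\Big(\big(x_i(v)-\sigma(v)\big)\mathbf e_v-\sum_{a\in\gA_v}x_i(v,a)\mathbf e_{v_a},\ \ \big(x_i(v)-\hmu(v)\big)\mathbf e_v\Big)$.
\STATE Multiply each $p_v(a)$ by $e^{-\eta_v\ell(a)}$ and normalize $p_v$.
\STATE Add $\widehat g$ to $\theta$, with step size $\beta_L$ on the coordinates of layer $L$, and clip $\theta$ to $\mathcal Y$.
\ENDFOR
\ENSURE the policy $\bar\pi=\pi^{\bar x}$, where $\bar x=\frac1I\sum_ix_i$.
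\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:solver}
For every dataset, in expectation over the algorithm's randomness,
\[
\E[F(\bar x)]\le\min_{\gX}F+18\,\kappa\,c(\gV)\sqrt{\ln(A+1)/T},
\]
and the loop takes $\gO(TSH(A+\log H))$ operations.
\end{prop}

\begin{rem}
Both sampling rules matter. A long block is expensive to cross and may carry much mass, but it has only $\gO(S)$ dual coordinates, just as a short block does. It therefore needs no more samples than a short block. Choosing layers uniformly uses this fact: the $H/2^j$ blocks of length $2^j\ge2$ cost $\gO(SH)$ operations per epoch for every $j$. Within a layer, the capacities tell the algorithm in advance where the mass can be, so the demonstrations also serve as its importance sampler.
\end{rem}

Combining the three propositions gives our main result.

\begin{thm}[Sample and Computational Complexity of DyAIL]\label{thm:main}
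Consider any tabular episodic MDP, any deterministic expert, and integers $m\ge2$ and $T\ge1$. The output of Algorithm~\ref{alg:main} satisfies
\[
\E[\Gap(\bar\pi)]=\gO\bigg(\frac{SH^{3/2}}m+\frac{SH^2\log^2H}m\sqrt{\frac{\log(A+1)}T}\bigg).
\]
The algorithm takes $\gO(mH+\nnz\log H+TSH(A+\log H))$ operations in expectation, and $\gO(\nnz\log H)$ words of working memory. In particular, the choice $T=\lceil H(J+1)^4\ln(A+1)\rceil$ gives
\[
\E[\Gap(\bar\pi)]=\gO\big(SH^{3/2}/m\big)\qquad\text{in expected time}\qquad\tO\big(mH+\nnz+SAH^2\big).
\]
\end{thm}

In terms of the accuracy, the total time for a dense table is $\tO(S^2AH+SAH^2+SH^{5/2}/\varepsilon)$. The only term containing $\varepsilon$ is the length of the dataset.

\subsection{Beyond the Worst Case}

\citet{xu21} separated BC from vanilla AIL with two families of MDPs. In \emph{Standard Imitation}, every state is absorbing. There BC has gap $\gO(SH/m)$, while vanilla AIL can have gap $\Omega(H\sqrt{S/m})$.

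In \emph{Reset Cliff}, states are good or bad, and episodes start in a good state. On a good state, the expert action leads only to good states and reaches each of them with positive probability. Every other action leads to a bad state, and bad states lead only to bad states. There BC can have gap $\Omega(SH^2/m)$, while vanilla AIL has gap $\gO(\sqrt{S/m})$.

The guarantee of \citet{xu21} on Reset Cliff requires a very small optimization error, so a coarse solver might be expected to lose it. The reachability test prevents this.

\begin{prop}\label{prop:bench}
For every $T\ge1$, DyAIL satisfies the following.
\begin{itemize}
\item[(a)] On Standard Imitation, $\E[\Gap(\bar\pi)]\le6SH/m$.
\item[(b)] On Reset Cliff, $\bar\pi$ plays the expert action on every good state in steps $1,\dots,H-1$, and $\E[\Gap(\bar\pi)]\le6S/m$.
\end{itemize}
\end{prop}

\section{Beyond Upper Bounds: What Is Necessary?}
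\label{sec:lower}

We study two ways of accessing the transitions. In both, the demonstrations, $\rho$ and all other computation are free.
\begin{itemize}
\item In the \emph{table model}, the transitions are stored as an array with $S^2AH$ entries. A probe returns one entry.
\item In the \emph{sampling model}, the learner is given the support of every row, and all rows at the pairs $(h,s)$ visited in $\gD$. A draw returns one sample from a row of its choice.
\end{itemize}

\begin{thm}[Lower Bounds on Computation]\label{thm:lower}
There is a constant $c_0>0$ such that the following hold whenever $S\ge4$, $H\ge4$ and $m\ge SH$.
\begin{itemize}
\item[(a)] Suppose a learner in the table model makes at most $c_0S^2AH$ probes in expectation on every instance. Then on some instance $V^{\piE}-\E[V^{\bar\pi}]\ge c_0SH^2/m$.
\item[(b)] Let $T\ge1$. Suppose a learner in the sampling model makes at most $T\cdot SAH$ draws in expectation on every instance. Then on some instance $V^{\piE}-\E[V^{\bar\pi}]\ge c_0SH^2/(m\sqrt T)$.
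\item[(c)] Every learner, even with unlimited access to the transitions, has $\E[\Gap(\bar\pi)]\ge c_0SH^{3/2}/m$ on some instance.
\end{itemize}
\end{thm}

The instances are built from parallel copies of the four-state MDP of \citet{rajaraman21}. Part (c) is their argument with the factor $S$ made explicit, and we include it for completeness. Part (b) uses the standard change of measure for bandits \citep{auer02}.

DyAIL can be run in the sampling model. It draws from a row at a non-visited state only when it picks a decision node. There are at most $H$ layers of decision nodes, so it makes at most $I\cdot(H/G)\cdot A=T\cdot SAH$ draws in expectation. Appended identity steps need no draws. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore give the whole trade-off.

\begin{cor}\label{cor:tradeoff}
Let $S,H\ge4$, $m\ge SH$ and $T\ge1$. In the sampling model with an expected budget of $T\cdot SAH$ draws, the minimax value of $\E[\Gap]$ is
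\[
\widetilde\Theta\bigg(\frac{SH^2}{m\sqrt{\min\{T,H\}}}\bigg).
\]
\end{cor}

One epoch is thus worth about as much as BC. Each factor of four in work halves the gap, until the statistical limit is reached at about $H$ epochs.

\section{Conclusion}

The statistical advantage of AIL over BC does not require repeated planning or a general LP solver. After a nearly linear pass over the input, $\tO(H)$ operations per policy parameter suffice for the minimax rate. This is the right number when transitions at non-visited states are sampled.

The results have three limits. First, for $SH\le m<SAH$ the term $SAH^2$ can exceed the input size by a factor of up to $A$, and we prove it necessary only in the sampling model. Second, for $m<SH$ vanilla AIL has the better gap $\gO(H\sqrt{S/m})$, and we do not know whether that gap can be reached in nearly linear time. Third, our bounds count real operations. We have not optimized the constants and logarithms or tested the method empirically.

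\newpage
\appendix

\section{Proof of Results in Section \ref{sec:upper}}

\subsection{Proof of Proposition \ref{prop:graph}}

\textbf{Part (a).} By \eqref{eq:killed}, $\mu^\pi(\vin(B,s))=d^\pi_b(s)\phi_B(s)$ for $B=[b,b')$. We check the equation at each kind of node.

At $\vin(B_0,s)$ there is no incoming move, and $\mu^\pi=\rho(s)\phi_{B_0}(s)=\sigma$.

At $\vin(B^-,s)$ the incoming move is of type (i), and
\[
\mu^\pi(\vin(B^-,s))=d^\pi_b(s)\phi_{B^-}(s)=\mu^\pi(\vin(B,s))\frac{\phi_{B^-}(s)}{\phi_B(s)} .
\]

At $\vin(B^+,s')$, split the event according to whether $M_{B^-}$ occurs. The Markov property and \eqref{eq:killed} give
\[
\mu^\pi(\vin(B^+,s'))=\mu^\pi(\vout(B^-,s'))\,\phi_{B^+}(s')+\sum_sd^\pi_b(s)K_{B^-}(s,s')\phi_{B^+}(s').
\]
A summand with $\phi_B(s)=0$ vanishes, since $K_{B^-}\phi_{B^+}\le\phi_B$. In the other summands, substitute $d^\pi_b(s)=\mu^\pi(\vin(B,s))/\phi_B(s)$. The two terms are then the inflows of types (ii) and (i).

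At $\vout(B,s')$ with $|B|\ge2$, split according to whether $M_{B^+}$ occurs:
\[
\mu^\pi(\vout(B,s'))=\mu^\pi(\vout(B^+,s'))+\sum_s\mu^\pi(\vout(B^-,s))K_{B^+}(s,s').
\]
These are the inflows of types (iii) and (ii).

Finally, $\mu^\pi(\vout(\{h\},s'))=\sum_{s\in U_h}\sum_ad^\pi_h(s)\pi_h(a|s)P_h(s'|s,a)$, which is the inflow of type (iv).

\textbf{Part (b).} For $h\le H$, let $\mathcal B_h$ be the set of maximal blocks contained in $[1,h)$. They partition $[1,h)$. A block $B=[b,b')$ belongs to $\mathcal B_h$ exactly when it is the first half of its parent and $b'\le h<b'+|B|$. Each block $B$ therefore belongs to at most $|B|$ of the sets $\mathcal B_h$.

Either a trajectory has no miss before step $h$, or there is a last block of $\mathcal B_h$ in which it misses. Hence
\[
d^\pi_h=\rho K_{[1,h)}+\sum_{B=[b,b')\in\mathcal B_h}\mu^\pi(\vout(B,\cdot))\,K_{[b',h)} .
\]
The same identity holds for $\piE$, with the same first term. Substochastic matrices do not increase the $\ell_1$ norm of a row vector. Subtracting the two identities and summing over $h$ gives
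\[
\sum_h\|d^\pi_h-d^{\piE}_h\|_1\le\sum_B|B|\,\big\|\mu^\pi(\vout(B,\cdot))-\muE(\vout(B,\cdot))\big\|_1=\|\mu^\pi-\muE\|_w .
\]
The two policies agree outside $U_h$, so
\[
\|P^\pi_h-P^{\piE}_h\|_1\le\|d^\pi_h-d^{\piE}_h\|_1+\sum_sd^{\piE}_h(s)\|\pi_h(\cdot|s)-\piE_h(\cdot|s)\|_1\le\|d^\pi_h-d^{\piE}_h\|_1+2u_h .
\]
This proves (b).

\textbf{Part (c).} A union bound and \eqref{eq:missing} give
\begin{equation}\label{eq:blockmass}
\E\big[\sP^{\piE}(M_B)\big]\le|B|S/n .
\end{equation}
Given $\gD_1$, the count $n\hmu(v)$ is binomial with mean $n\muE(v)$. Thus $\E[|\hmu(v)-\muE(v)|\mid\gD_1]\le\sqrt{\muE(v)/n}$. The total of $\muE$ over $\vout(B,\cdot)$ is $\sP^{\piE}(M_B)$. By Cauchy--Schwarz, Jensen's inequality and \eqref{eq:blockmass},
\[
\E\|\hmu-\muE\|_w\le\sum_B|B|\,\E\sqrt{\frac{S\,\sP^{\piE}(M_B)}n}\le\frac Sn\sum_B|B|^{3/2}=\frac{SH}n\sum_{j=0}^J2^{j/2}\le\frac{4SH^{3/2}}n .
\]
Also $\E\sum_v\hmu(v)=2\sum_B\E[\sP^{\piE}(M_B)]\le2\kappa S/n$. \qed

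\subsection{Proof of Proposition \ref{prop:program}}

\textbf{Part (a).} Let $\pi=\pi^x$. By definition, $x=\sigma+xQ^\pi+\Delta_x$. Moves go strictly forward, so $Q^\pi$ is nilpotent. Subtracting the equation of Proposition~\ref{prop:graph}(a) gives
\[
x-\mu^\pi=\Delta_x\sum_{k\ge0}(Q^\pi)^k .
\]
Row $v$ of the matrix $\sum_k(Q^\pi)^k$ lists the expected numbers of visits of the chain started at $v$. The chain visits each layer at most once, so this row has $w$-norm at most $\sum_B|B|=\kappa$. Hence $\|x-\mu^\pi\|_w\le\kappa\|\Delta_x\|_1$, and the triangle inequality gives (a).

\textbf{Part (b).} Let $a^{\mathrm E}_v$ be the expert's action at a decision node $v$, and the dummy action at any other node. Let $Z=\{v:a^{\mathrm E}_v\notin\gA_v\}$. Define $x^\circ\in\gX$ by
\[
x^\circ(v,a^{\mathrm E}_v)=\min\{\muE(v),c(v)\}\quad\text{for }v\notin Z,
\]
with all other entries zero. This array is obtained from the expert's flow by removing a total mass
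\[
\delta\le\sum_{v\in Z}\muE(v)+\sum_v\big(\muE(v)-c(v)\big)_+ .
\]
The expert's flow is conserved, by Proposition~\ref{prop:graph}(a). Removing mass $\delta$ changes the node totals by $\delta$ and the inflows by at most $\delta$, in $\ell_1$ norm. So $\|\Delta_{x^\circ}\|_1\le2\delta$. Since $w\le\kappa$,
\begin{equation}\label{eq:comparator}
F(x^\circ)\le\|\muE-\hmu\|_w+3\kappa\delta .
\end{equation}

We bound the two sums in $\delta$. Suppose the expert is at $(h,s)$ with $\vin(\{h\},s)\in Z$. Its action is not live, so $s_{h+1}\notin\Lambda_{h+1}$ almost surely. A state outside $\Lambda_t$ has no live action, so by induction $s_t\notin\Lambda_t$ for all $t>h$. In particular $s_H=s_{H+1}\in U_H$. No action is removed at a state outside $\Lambda_t$, so the trajectory does not meet $Z$ again. The events counted in $\sum_{v\in Z}\muE(v)$ are therefore disjoint, and each implies $s_H\in U_H$. This sum is at most $u_H$.

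For the second sum, let $X$ be binomial with mean $\nu>0$. The Chernoff bound $\sP(X\le\nu-\tau)\le e^{-\tau^2/(2\nu)}$, with $\tau=(\nu+t)/2$, gives
\[
\sP(\nu-2X>t)\le e^{-(\nu+t)^2/(8\nu)}\le e^{-t/2}\qquad(t\ge0).
\]
Integrating over $t\ge2J$ yields $\E(\nu-2X-2J)_+\le2e^{-J}\le2/H$. This also holds when $\nu=0$. Apply it to $X=n\hmu(v)$, given $\gD_1$. There are at most $4SH$ nodes, so the second sum has mean at most $8S/n$.

Thus $\E[\delta]\le9S/n$. Since $J+1\le2\sqrt H$, we have $\kappa\le2H^{3/2}$. Now \eqref{eq:comparator} and Proposition~\ref{prop:graph}(c) give $\E[F(x^\circ)]\le(4+54)SH^{3/2}/n$.

Finally, $\sum_v\sigma(v)=\sP^{\piE}(M_{B_0})$. By \eqref{eq:cap}, \eqref{eq:blockmass} and Proposition~\ref{prop:graph}(c),
\[
\E[c(\gV)]\le\big(1+4(J+1)+8J\big)SH/n\le12\kappa S/n .
\]
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sample}}

Build an alias table for every row of the transition table. Moves of types (iii) and (iv) then cost $\gO(1)$.

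For a move of type (ii), start from $s$ in the first step of $B^+$ and follow the known expert actions through $B^+$. If a miss occurs, stop and return $\vin(B^+,s)$. Otherwise return $\vout(B,s')$, where $s'$ is the state reached. By \eqref{eq:killed} this has the required law. The cost is $\gO(|B^+|)=\gO(|B^-|)$.

For a move of type (i) we simulate the chain conditioned on a miss. Let $B=[b,b')$, and put $\psi_h:=\phi_{[h,b')}$ for $b\le h\le b'$. These vectors satisfy
\[
\psi_{b'}=0,\qquad \psi_h(s)=1\ \text{ for }s\in U_h,\qquad \psi_h(s)=(K_h\psi_{h+1})(s)\ \text{ for }s\notin U_h .
\]
So whenever $s\notin U_h$ and $\psi_h(s)>0$,
\begin{equation}\label{eq:doob}
s'\mapsto K_h(s,s')\,\psi_{h+1}(s')/\psi_h(s)
\end{equation}
is a probability distribution. Start from $s_b=s$, where $\psi_b(s)=\phi_B(s)>0$, and go through the steps $h\in B^-$. If $s_h\in U_h$, stop and return $\vin(B^-,s)$. Otherwise draw $s_{h+1}$ from \eqref{eq:doob}; then $\psi_{h+1}(s_{h+1})>0$. If the walk reaches the first step of $B^+$ in state $s'$, return $\vin(B^+,s')$.

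The ratios in \eqref{eq:doob} telescope, so $\vin(B^+,s')$ is returned with probability $K_{B^-}(s,s')\phi_{B^+}(s')/\phi_B(s)$. The remaining probability goes to $\vin(B^-,s)$, as required. The cost is $\gO(|B|)$.

For one block, computing the vectors $\psi_h$ and the alias tables of \eqref{eq:doob} takes time linear in the number of nonzero transition probabilities in its steps. Each step lies in $J+1$ blocks. The total time and memory are therefore $\gO(\nnz\log H)$. \qed

\subsection{Proof of Proposition \ref{prop:solver}}

We use two standard regret bounds. Both hold for every realized sequence.
\begin{itemize}
\item Exponential weights on $k$ actions, started uniformly with step size $\eta$, has regret at most $(\ln k)/\eta+\eta tD^2/8$ after $t$ rounds, if all losses lie in an interval of length $D$ \citep[Theorem 2.2, rescaled]{cesa06}.
\item Projected gradient ascent on a closed convex set containing $0$, started at $0$ with step size $\beta$, satisfies $\sum_i\langle\theta-\theta_i,g_i\rangle\le\|\theta\|_2^2/(2\beta)+(\beta/2)\sum_i\|g_i\|_2^2$ for every $\theta$ in the set \citep{zinkevich03}.
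\end{itemize}

Fix the dataset and a minimizer $x^\star$ of $F$, and write $x^\star(v,a)=c(v)p^\star_v(a)$. Let $\theta_i=(y_i,z_i)$ and $p_{i,v}$ be the variables at the start of iteration $i$. Let $v_i$, $\ell_i$ and $\widehat g_i$ be the node, loss and gradient of that iteration. Line 7 gives $\E[\widehat g_i\mid\text{past}]=g(x_i)$. Since $g$ is affine, \eqref{eq:game} yields
\begin{equation}\label{eq:three}
\frac I\kappa F(\bar x)\le
\underbrace{\max_{\theta\in\mathcal Y}\sum_i\langle\theta,g(x_i)-\widehat g_i\rangle}_{\text{Term 1}}
+\underbrace{\max_{\theta\in\mathcal Y}\sum_i\langle\theta-\theta_i,\widehat g_i\rangle}_{\text{Term 2}}
+\underbrace{\sum_i\langle\theta_i,\widehat g_i\rangle}_{\text{Term 3}} .
\end{equation}

\textbf{Second moments.} A subscript $L$ denotes restriction to the $y$- and $z$-coordinates of layer $L$. Every $\theta\in\mathcal Y$ has $\|\theta_L\|_2^2\le2S$. The numbers $x_i(v)$, $\sigma(v)$ and $\hmu(v)$ all lie in $[0,c(v)]$, and $c(v)/q(v)=G\,c(L)$ for $v\in L$. There are three cases.
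\begin{itemize}
\item If $v_i\in L$, its successors lie outside $L$. Then $\widehat g_{i,L}$ has at most two nonzero entries, and $\|\widehat g_{i,L}\|_2^2\le2G^2c(L)^2$.
\item If $v_i\in L'$ with $L'\to L$, then $\|\widehat g_{i,L}\|_2\le\|\widehat g_{i,L}\|_1\le G\,c(L')$.
\item Otherwise $\widehat g_{i,L}=0$.
\end{itemize}
Each layer is picked with probability $1/G$ and has at most two successor layers. Hence
\begin{equation}\label{eq:moment}
\E\|\widehat g_{i,L}\|_2^2\le2G\,\Gamma_L^2,\qquad\sum_L\Gamma_L\le3c(\gV).
\end{equation}

\textbf{Term 1.} The vectors $g(x_i)-\widehat g_i$ are martingale differences. By Cauchy--Schwarz in each layer and \eqref{eq:moment},
\[
\E[\text{Term 1}]\le\sum_L\sqrt{2S}\,\sqrt{2GI}\,\Gamma_L\le6\,c(\gV)\sqrt{SGI}.
\]

\textbf{Term 2.} The set $\mathcal Y$ is a box, so line 9 runs projected gradient ascent separately in each layer. By \eqref{eq:param} and \eqref{eq:moment},
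\[
\E[\text{Term 2}]\le\sum_L\Big(\frac S{\beta_L}+\beta_LGI\,\Gamma_L^2\Big)=2\sqrt{SGI}\sum_L\Gamma_L\le6\,c(\gV)\sqrt{SGI}.
\]

\textbf{Term 3.} By unbiasedness, and because $\langle\theta_i,g(x^\star)\rangle\le F(x^\star)/\kappa$,
\[
\E[\text{Term 3}]\le\frac I\kappa F(x^\star)+\E\sum_i\langle\theta_i,g(x_i)-g(x^\star)\rangle .
\]
Expanding $g$ gives
\begin{align*}
\langle\theta_i,g(x_i)-g(x^\star)\rangle
&=\sum_vc(v)\sum_{a\in\gA_v}\big(p_{i,v}(a)-p^\star_v(a)\big)\Big(z_i(v)+y_i(v)-\sum_{v'}Q(v'|v,a)y_i(v')\Big)\\
&=\E\Big[\frac{c(v_i)}{q(v_i)}\big\langle p_{i,v_i}-p^\star_{v_i},\ell_i\big\rangle\ \Big|\ \text{past}\Big].
\end{align*}
Fix a node $v$. On the iterations with $v_i=v$, line 8 runs exponential weights on at most $A+1$ actions, with losses in $[-3,3]$. The expected number of these iterations is $Iq(v)$. Therefore
\[
\E\sum_{i:\,v_i=v}\langle p_{i,v}-p^\star_v,\ell_i\rangle\le\frac{\ln(A+1)}{\eta_v}+\frac92\eta_vIq(v)\le6\sqrt{Iq(v)\ln(A+1)} .
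\]
In each layer, Cauchy--Schwarz gives
\[
\sum_{v\in L}\frac{c(v)}{\sqrt{q(v)}}=\sqrt{G\,c(L)}\sum_{v\in L}\sqrt{c(v)}\le c(L)\sqrt{SG}.
\]
It follows that $\E[\text{Term 3}]\le IF(x^\star)/\kappa+6\,c(\gV)\sqrt{SGI\ln(A+1)}$.

Insert the three bounds into \eqref{eq:three}. Since $\ln(A+1)\ge1$ and $SG/I=1/T$, we obtain the stated bound on $\E[F(\bar x)]$.

\textbf{Cost.} An alias table gives $v\sim q$ in constant time. Only $p_v$ and $\gO(|\gA_v|)$ coordinates of $\theta$ change in an iteration. To maintain $\sum_ix_i$, store for each node the last iteration in which it changed, and add its accumulated contribution when it next changes or when the loop ends. By Lemma~\ref{lem:sample}, an iteration then costs $\gO(A)$ at a decision node and $\gO(|B|)$ at any other node of a block $B$. The layer is uniform, so the mean cost is $\gO\big((HA+\kappa)/G\big)=\gO(A+\log H)$. There are $I\le4SHT$ iterations. \qed

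\subsection{Proof of Theorem \ref{thm:main}}

By Propositions~\ref{prop:graph}(b) and~\ref{prop:program}(a),
\[
\Gap(\bar\pi)\le F(\bar x)+\|\hmu-\muE\|_w+2\sum_hu_h .
\]
Take the expectation over the algorithm's randomness using Proposition~\ref{prop:solver}. Then take the expectation over the data using \eqref{eq:missing} and Propositions~\ref{prop:graph}(c) and~\ref{prop:program}(b). The result is
\[
\E[\Gap(\bar\pi)]\le64\,\frac{SH^{3/2}}n+216\,(J+1)^2\,\frac{SH^2}n\sqrt{\frac{\ln(A+1)}T}.
\]
Since $n\ge m/3$, this is the first bound. For the stated choice of $T$, the right side is at most $280\,SH^{3/2}/n$.

It remains to count the work outside the loop. The sets $U_h$ and the known expert actions take $\gO(mH+SH)$ operations. The sets $\gA_v$ take one backward pass, which costs $\gO(\nnz)$. For one trajectory of $\gD_2$, the events $M_B$ of all $2H-1$ blocks can be evaluated from the leaves upward in $\gO(H)$ operations, so $\hmu$ takes $\gO(mH+SH)$. The parameters, the initialization and the output take $\gO(SAH)\le\gO(\nnz)$. Adding the costs in Lemma~\ref{lem:sample} and Proposition~\ref{prop:solver} gives the time bound. Apart from the tables of Lemma~\ref{lem:sample}, the algorithm stores $\gO(SAH)$ numbers. \qed

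\subsection{Proof of Proposition \ref{prop:bench}}

In this proof $H$ is the original horizon. Note that $\Lambda_H=\gS\setminus U_H$ whether or not identity steps have been appended.

(a) The state distributions do not depend on the policy, and $\bar\pi\in\Pibc$. So $\Gap(\bar\pi)\le2\sum_hu_h$, whose mean is at most $2SH/n\le6SH/m$.

(b) The set $\Lambda_H$ is a nonempty set of good states. Suppose the same is true of $\Lambda_{h+1}$, with $h<H$. Then the expert action is the only live action on each good state in step $h$, and no action is live on a bad state. So $\Lambda_h$ is the set of good states, and the induction continues. Hence $\gA_v$ contains only the expert action at every good decision node before step $H$. The policies $\bar\pi$ and $\piE$ thus agree on all good states before step $H$. They have the same state-action distributions in those steps, and the same state distribution in step $H$. It follows that $\Gap(\bar\pi)\le2u_H$, whose mean is at most $6S/m$. \qed

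\section{Proof of Results in Section \ref{sec:lower}}

\subsection{The Hard Instances}

Let $R=\lfloor(S-1)/3\rfloor\ge S/6$. There is a hub $o$, and for each $i\le R$ there are a fork $f_i$ and two absorbing states $s_i^+$ and $s_i^-$. Any remaining states are absorbing and unreachable. Episodes start at $o$. From $o$, every action leads to each fork with probability $1/(2m)$ and otherwise stays at $o$. The reward is $1$ on the states $s_i^+$ and $0$ elsewhere.

A \emph{cell} is a pair $\zeta=(h,i)$ with $2\le h\le\lfloor H/2\rfloor$. There are $RH_1$ cells, where $H_1=\lfloor H/2\rfloor-1\ge H/5$. At cell $\zeta$, that is, on $f_i$ in step $h$, the expert plays an action $a^\star_\zeta$. Everywhere else it plays action $1$. The rows at the cells lead to the absorbing states and are specified below. In all other steps, $f_i$ leads to $s_i^-$.

Since $m\ge SH$, every policy reaches cell $(h,i)$ with the same probability
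\begin{equation}\label{eq:cell}
\lambda_h=\frac1{2m}\Big(1-\frac R{2m}\Big)^{h-2}\in\Big[\frac1{4m},\frac1{2m}\Big].
\end{equation}
Let $W_\zeta$ be the event that no trajectory of $\gD$ visits $\zeta$. A union bound gives $\sP(W_\zeta)\ge1/2$. The probability of any particular dataset in $W_\zeta$ depends neither on $a^\star_\zeta$ nor on the rows at $\zeta$.

We draw the parameters of different cells independently and bound the average loss. Some fixed instance then has at least this loss.

\subsection{Proof of Theorem \ref{thm:lower}(a) and (b)}

Let $a^\star_\zeta$ be uniform on $\gA$. We use the following rows.
\begin{itemize}
\item For (a), draw independent uniform indices $j(\zeta,a)\in\{1,\dots,R\}$. Action $a$ leads to $s^+_{j(\zeta,a)}$ if $a=a^\star_\zeta$, and to $s^-_{j(\zeta,a)}$ otherwise. Put $\gamma=1$ and $k=RA/16$.
\item For (b), put $\gamma=1/(256\sqrt T)$ and $k=A/(128\gamma^2)$. Action $a$ leads to $s_1^+$ with probability $\frac12+\gamma\,\mathbb I\{a=a^\star_\zeta\}$, and to $s_1^-$ otherwise.
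\end{itemize}
Let $N_\zeta$ be the number of queries (probes or draws) to the rows at $\zeta$. Let $\widehat a_\zeta$ be an action drawn from the output policy at $\zeta$.

\begin{lem}\label{lem:cell}
In both cases, $\sP(\widehat a_\zeta=a^\star_\zeta,\ N_\zeta\le k\mid W_\zeta)\le5/8$.
\end{lem}

\begin{proof}
Condition on $W_\zeta$. Modify the learner so that it aborts instead of making more than $k$ queries to $\zeta$. Define a reference experiment by changing only the row of $a^\star_\zeta$, so that it follows the same rule as the other rows at $\zeta$. The dataset and the free information have the same law in both experiments. The reference run is independent of $a^\star_\zeta$, so it produces $\widehat a_\zeta=a^\star_\zeta$ with probability at most $1/A\le1/2$. We show that the true experiment increases this probability by at most $1/8$.

\emph{Case (a).} Say that row $a$ is \emph{located} once the learner probes its entry at $s^+_{j(\zeta,a)}$ or $s^-_{j(\zeta,a)}$. With shared randomness, the two runs coincide until row $a^\star_\zeta$ is located.

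Fix $a$, and fix all randomness in the reference experiment except $j(\zeta,a)$. Consider the run in which every probe to row $a$ is answered by $0$. Let $t\le R$ be the number of distinct indices $j$ for which this run probes $s_j^+$ or $s_j^-$ in that row. The reference run agrees with this run until row $a$ is located. It therefore locates row $a$ with probability $t/R$, and its expected number of probes to that row is at least
\[
\frac{(1+\dots+t)+(R-t)t}R\ge\frac t2 .
\]
So the probability of locating row $a$ is at most $2/R$ times the expected number of probes to it. Average over $a$, using the independence of $a^\star_\zeta$ from the reference run. Row $a^\star_\zeta$ is located with probability at most $2k/(RA)=1/8$.

\emph{Case (b).} Let $t_a$ be the expected number of draws from row $a$ in the reference run, so that $\sum_at_a\le k$. By the chain rule, the KL divergence from the law of the reference run to the law of the true run with $a^\star_\zeta=a$ is
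\[
t_a\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac12+\gamma)\big)=-\tfrac12t_a\ln(1-4\gamma^2)\le4\gamma^2t_a .
\]
By Pinsker's and Jensen's inequalities, the total variation distance, averaged over $a$, is at most $\sqrt{2\gamma^2k/A}=1/8$.
\end{proof}

Lemma~\ref{lem:cell} and Markov's inequality give
\[
\sP(\widehat a_\zeta\ne a^\star_\zeta)\ge\tfrac38\,\sP(W_\zeta)-\sP(N_\zeta>k)\ge\tfrac3{16}-\E[N_\zeta]/k .
\]
Suppose the expected total number of queries is at most $kRH_1/16$. Then $\sum_\zeta\sP(\widehat a_\zeta\ne a^\star_\zeta)\ge RH_1/8$. A wrong action at cell $(h,i)$ loses $\gamma(H-h)\ge\gamma H/2$ in value, and actions outside the cells have no effect. By \eqref{eq:cell},
\[
\E\big[V^{\piE}-V^{\bar\pi}\big]\ge\frac{RH_1}8\cdot\frac1{4m}\cdot\frac{\gamma H}2\ge\frac{\gamma SH^2}{1920\,m}.
\]
In case (a), the allowed budget $kRH_1/16=R^2AH_1/256$ is at least a constant times $S^2AH$. In case (b), it is $32\,T\cdot ARH_1\ge T\cdot SAH$. This proves both parts. \qed

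\subsection{Proof of Theorem \ref{thm:lower}(c)}

At cell $(h,i)$, let action $1$ lead to $s_i^+$ and let all other actions lead to $s_i^-$. These transitions are fixed. Let $a^\star_\zeta$ be uniform on $\{1,2\}$. For every $t>\lfloor H/2\rfloor$,
\[
d^{\piE}_t(s_i^+)=\sum_{h=2}^{\lfloor H/2\rfloor}\lambda_h\,\mathbb I\{a^\star_{(h,i)}=1\}.
\]
Condition on $\gD$ and on the learner's randomness. This fixes $d^{\bar\pi}_t(s_i^+)$, while the expert's actions at the non-visited cells remain independent and uniform. Let $Z_i$ be the number of non-visited cells of fork $i$.

The conditional law of $d^{\piE}_t(s_i^+)$ is symmetric about its mean, so its mean distance to any fixed number is at least its mean absolute deviation. Khintchine's inequality states that $\E|\sum_j\alpha_j\epsilon_j|\ge\|\alpha\|_2/\sqrt2$ for independent uniform signs $\epsilon_j$. With \eqref{eq:cell}, it shows that this deviation is at least $\sqrt{Z_i}/(8\sqrt2\,m)$.

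Now $\sqrt{Z_i}\ge Z_i/\sqrt{H_1}$ and $\E[Z_i]\ge H_1/2$. Summing over the $R$ forks and over at least $H/2$ values of $t$ gives
\[
\E[\Gap(\bar\pi)]\ge R\cdot\frac H2\cdot\frac{\sqrt{H_1}}{16\sqrt2\,m}\ge\frac{c_0SH^{3/2}}m
\]
for a small enough constant $c_0$. \qed

\end{document}
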